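# Truthful Ridesharing from Rankings Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy ridesharing mechanism of Iwase, Stein and Gerding routes vehicles using only the order of the riders' values of time. We ask how much efficiency this information can deliver. We consider autonomous vehicles on two-way roads, with a long horizon and every rider served by the fleet. The greedy mechanism can exceed the optimal social cost by a factor exponential in the number $N$ of riders. In contrast, the best ratio attainable from the ranking is $\Theta(\log N)$. A deterministic, truthful and budget balanced mechanism attains it, and the lower bound holds even for randomized rules that ignore incentives. For fixed vehicle capacity, we attain this ratio in polynomial time. For arbitrary capacity, our polynomial-time ratio is $O(\log^3 N)$. With large vehicles, letting riders switch vehicles is essential: without switching, the best ratio lies between $\Omega((N/\log N)^{1/3})$ and $O(N^{1/3})$, even against an optimum that does not switch. Our mechanisms are individually rational when taxis are sufficiently expensive.

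## 1 Introduction

A ridesharing operator must weigh the riders' time against fuel, and each rider's time against that of the others. The weights are private. Iwase, Stein and Gerding [2021] give a truthful mechanism for this problem in a model where riders may switch vehicles. Its core, GARS-N, sorts the riders by reported value of time and gives each the fastest trip still available. The reported numbers affect the payments, but only their order affects the routes. The authors leave the efficiency of their mechanism open.

This suggests a broader question: *how efficient can any mechanism be if its routes depend only on the ranking?* Such a mechanism cannot tell one urgent rider from a thousand. Nor can it tell whether time or fuel dominates the cost. One schedule must be good in all of these cases.

Two lines of work are relevant. The first studies the loss from ordinal information, known as distortion [Procaccia and Rosenschein, 2006; Anshelevich et al., 2021]. There each agent usually ranks alternatives, whereas here the agents themselves are ranked. Ordinal scheduling [Liu et al., 1996] is closer, but it assumes that the order of processing times is known and involves no routing.

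The second studies Dial-a-Ride problems with known objectives. For one vehicle on $n$ locations, Charikar and Raghavachari [1998] approximate the distance driven within $O(\log n)$ when riders may be set down on the way. Gupta et al. [2010] obtain $O(\log^2 n)$ with one such stop per rider. Gørtz et al. [2015] approximate the makespan of a fleet within $O(\log^3 n)$. These papers also exhibit polynomial gaps between the optima with and without intermediate stops. Zhao and Xiao [2026] give recent bounds for the total distance of a fleet. None of these results gives one schedule for all weights consistent with a ranking.

For autonomous vehicles, two-way roads, a long horizon and the no-taxi constraint of GARS-N, our contributions are as follows.

- We show that GARS-N has ratio at least $2^N/5$, and that every rank-based rule has ratio $\Omega(\log N)$.
- We give a deterministic, truthful and budget balanced rank-based mechanism with ratio $O(\log N)$ for every fleet size and capacity.
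- We show that, without switching and with unrestricted capacity, the best ratio is $N^{1/3}$ up to a factor $O(\log^{1/3}N)$. Unlike the gaps mentioned above, this compares against an optimum under the same restriction.
- We give polynomial-time versions with ratios $O(w\log N)$ and $O(\log^3N)$, where $w$ is the capacity.

Section 2 describes the model and Section 3 proves the lower bounds. Section 4 constructs the mechanisms, Section 5 addresses running time, and Section 6 concludes. The three routing lemmas are proved in the appendix.

## 2 The Model

We use the model of Iwase et al. [2021], with the restrictions listed above.

### 2.1 The Ridesharing Problem

The road network is a connected undirected graph with unit-length edges. Rider $i\in\{1,\dots,N\}$ travels from $O_i$ to $D_i$. These are her *endpoints*, and their distance is $d_i\ge1$. Each vehicle has capacity $w$ and starts at its *depot*. In each time step a vehicle waits or crosses an edge, with or without riders. Riders move only in vehicles, may wait and switch vehicles at any vertex, and leave on first reaching their destination.

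An *allocation* $\pi$ is a schedule that delivers every rider. Let $T_i(\pi)$ be the arrival time of rider $i$ and $F(\pi)$ the total distance driven. With values of time $\gamma_i\in[0,\gamma_{\max}]$ and fuel price $\beta>0$, the social cost is
$$C_F(\pi)=\sum_i\gamma_iT_i(\pi)+\beta F(\pi).$$
An allocation is *switch-free* if each rider uses only one vehicle. We impose no time horizon, but all schedules produced by our mechanisms have polynomial duration.

Write $F^*=\min_\pi F(\pi)$ and $L=\lceil\log_2N\rceil+2$. Since a vehicle carries at most $w$ riders,
$$\sum_i d_i\le wF^*.\tag{1}$$

### 2.2 Mechanism Design Formulation

Only the values $\gamma_i$ are private. A mechanism maps reports to an allocation and payments $x_i$, and rider $i$ wishes to minimize $\gamma_iT_i+x_i$. The mechanism is:

- *dominant-strategy incentive compatible* (DSIC) if reporting truthfully is always optimal;
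- *budget balanced* (BB) if $\sum_ix_i\ge\beta F(\pi)$ always holds;
- *individually rational* (IR) if a truthful rider always has $\gamma_iT_i+x_i\le(\alpha+\beta+\gamma_i)d_i$. The right side is her cost in a taxi with labour cost $\alpha$.

The *ranking* lists the riders by decreasing report, with ties broken by index. A *prefix* of a set of riders is an initial segment of that set in the ranking, possibly empty. An allocation rule or mechanism is *rank-based* if its allocation depends on the reports only through the ranking. Payments may use the reported numbers, as in GARS-N.

The *ratio* of a rule is the supremum of its expected social cost divided by the optimum, over instances with at most $N$ riders. Our upper bounds have absolute constants. Propositions 1–3 hold for any fixed $\beta,\gamma_{\max}>0$.

## 3 Limits of Rank-based Mechanisms

We begin with GARS-N. It takes the riders in ranking order and minimizes each arrival time, keeping the routes and vehicle assignments of earlier riders fixed. The following instance adapts the classical bad example for greedy metric matching [Kalyanasundaram and Pruhs, 1993] to reusable vehicles.

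**Proposition 1.** *For $N\ge2$ and any capacity, GARS-N has ratio at least $2^N/5$, even on a path.*

*Proof.* Let $g_i=N(2^i+1)$, $y_1=0$ and $y_{i+1}=y_i+g_i$. The road is the path $0,1,\dots,y_{N+1}$. For $i\le N$, rider $i$ travels from $y_i$ to $y_i+1$, and vehicle $i$ starts at $y_{i+1}$. All values equal $\gamma_{\max}$.

We show by induction that rider $i$ leaves $y_i$ for her destination at time $g_i$, in vehicle $i$. A vehicle $h<i$ must drive left without stopping until it reaches $y_h$ at time $g_h$. After that it cannot reach $y_i$ before time
$$g_h+(y_i-y_h)=N(2^i+i-h+1)>g_i.$$
Vehicles $h>i$ are farther away than $g_i$, and vehicle $i$ is unused. This proves the claim, so both $T_N$ and $F$ exceed $N2^N$.

Alternatively, vehicle $i-1$ takes rider $i$ immediately for each $i\ge2$, and vehicle 1 then fetches rider 1. The total travel time is $4N+2$ and the distance is $4N+1$. ∎

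Some loss is unavoidable.

**Proposition 2.** *Every rank-based rule, even a randomized one, has ratio $\Omega(\log N)$. This holds with one vehicle of any capacity.*

*Proof.* There are classes $\ell=m+1,\dots,2m$, and riders are indexed in this order. Class $\ell$ has $2^\ell$ riders, so $N<2^{2m+1}$. Each rider $i$ of class $\ell$ starts at the tip of her own path of length $p_i=2^{2m-\ell}$. The paths meet at a centre, which is the depot and everyone's destination.

Write $j\preceq i$ if the vehicle first visits $j$'s tip no later than $i$'s. Then $T_i\ge2\sum_{j\preceq i}p_j$, and hence
$$\sum_ip_iT_i\ge\Big(\sum_ip_i\Big)^2=m^216^m.$$
So under the ranking by index, some class $\ell$ has expected total travel time at least $m2^\ell4^m$.

Give value $\gamma_{\max}$ to all classes up to $\ell$ and value 0 to the rest. This induces the ranking by index. Serving one class takes $2\cdot4^m$ steps. If classes $\ell,\ell-1,\dots,m+1$ are served first, in that order, their total travel time is at most
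$$2\cdot4^m\sum_{a\ge0}(a+1)2^{\ell-a}=8\cdot2^\ell4^m.$$
Serving everyone takes distance $2m4^m$. The ratio is therefore at least $m/(8+2\beta m2^{-m}/\gamma_{\max})=\Omega(m)$. ∎

Iwase et al. found in experiments that forbidding switches changed performance little. In the worst case it changes the ratio from logarithmic to polynomial.

**Proposition 3.** *With unrestricted capacity, every switch-free rank-based rule, even a randomized one, has ratio $\Omega((N/\log N)^{1/3})$ against the switch-free optimum.*

*Proof.* Take a star with $q^2$ left leaves and $q^2$ right leaves. For each left–right pair independently, create a rider from left to right with probability $(\ln q)/q$.

The expected number of riders with both endpoints in a given set of $k\le q$ leaves is at most $(k\ln q)/4$. By the Chernoff bound, this number reaches $6k\ln q$ with probability at most $(e/24)^{6k\ln q}\le q^{-6k}$. There are at most $(2q^2)^k$ such sets. For large $q$ we can thus fix an instance in which no such set reaches this bound and $\frac12q^3\ln q\le N\le2q^3\ln q$. Give each rider a vehicle of capacity $N$ at her origin.

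Suppose the rule has ratio $r$. The profiles with all values 0 and with all values $\gamma_{\max}$ have the same ranking. One vehicle can collect and then deliver everyone within distance $4q^2$, so the first profile gives $\mathbb E F\le4q^2r$. Everyone can also ride alone, so the second gives $\mathbb E\sum_iT_i\le crN$, where $c=2(1+\beta/\gamma_{\max})$.

If $2cr\ge q$, then $r=\Omega(q)$. Otherwise, by Markov's inequality, at least $N/2$ riders arrive by time $q$ in expectation. Consider a vehicle that drives $k\le q$ edges by then. If $k<2$, it delivers nobody. If $k\ge2$, it visits at most $k$ leaves and so delivers at most $6k\ln q$ riders. Hence $\mathbb EF\ge N/(12\ln q)\ge q^3/24$, and $r\ge q/96$. Finally, $q=\Theta((N/\log N)^{1/3})$. ∎

**Remark.** Some restriction on taxis is necessary. Put $N$ riders on distinct leaves of a star, all bound for the centre, where the only vehicle starts. Let $\beta=1$ and $\alpha=\gamma_{\max}=N$. Suppose a rule sends at least half the riders by taxi in expectation. With all values 0, it pays $\Omega(N^2)$ against an optimum of $O(N)$. Otherwise, with all values $N$, it pays $\Omega(N^3)$ against $O(N^2)$. So if the ranking must also decide who takes a taxi, the ratio can be $\Omega(N)$.

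## 4 Rank-based Mechanisms

Our mechanism alternates between two services, in phases of doubling length as in minimum latency algorithms [Blum et al., 1994]. An *express service* uses the ranking and ignores fuel. A *timetable* saves fuel and ignores the ranking. The timetable is designed so that any express service for the riders it has not yet delivered is also cheap in fuel.

Both services consist of *rounds*. A round for a set $Q$ starts with the riders of $Q$ at their origins, delivers them, and moves no other rider. All vehicles start and end at their depots. Removing a rider from a round leaves an empty seat and does not change anyone else's arrival time.

### 4.1 Selecting Riders for Every Prefix

Fix a class of *benchmarks*: either all allocations or all switch-free allocations. An *express rule* of *stretch* $\rho$ receives a power of two $\Delta$ and a ranked set $U$ of riders with $d_i\le\Delta$. It returns a set $Q\subseteq U$ and a round for $Q$ of duration at most $\rho\Delta$, with two properties.

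- **Stability.** If a rider of $Q$ moves up in the ranking, then $Q$ and the round are unchanged.
- **Coverage.** For every prefix $H$ of $U$ and every benchmark $\pi^*$,
$$|H\setminus Q|\le4\,|\{i\in H:T_i(\pi^*)>\Delta\}|.$$

We build such rules from a function $f$ that maps each unordered set $P\subseteq U$ to a subset $f(P)\subseteq P$. Let $n_j=(7/8)^jN$, and let $J=O(L)$ be the first index with $n_J<1$.

**Algorithm 1: Select**

1. Set $R_0=U$.
2. For $j=1,\dots,J$, let $P_j$ be the longest prefix of $R_{j-1}$ with $|P_j\setminus f(P_j)|\le n_j$, and set $R_j=P_j\setminus f(P_j)$.
3. Return $Q=\bigcup_jf(P_j)$.

**Lemma 1.** *If a rider of $Q$ moves up, then $P_1,\dots,P_J$ are unchanged. Moreover, if a set $S$ satisfies $|f(P)|\ge|P\cap S|/4$ for all $P\subseteq U$, then $|H\setminus Q|\le2|H\setminus S|$ for every prefix $H$ of $U$.*

*Proof.* Suppose $i\in f(P_h)$ moves up. The sets $P_j$ are nested, so $i\in P_j$ for all $j\le h$. Take such a $j$ and assume that $R_{j-1}$ is unchanged as a set. All its prefixes of length at least $|P_j|$ are then unchanged as sets. Hence so are $P_j$ and $R_j$. Since $i\notin R_h$, the order within $R_h$ is also unchanged, and all later iterations are identical.

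For the second claim, let $u=|H\setminus S|$. Consider the invariant
$$H\setminus\big(f(P_1)\cup\dots\cup f(P_j)\big)\subseteq R_j,$$
which holds for $j=0$. Suppose it holds for $j-1$ and $n_{j-1}\ge2u$. The set $P=H\cap R_{j-1}$ is a prefix of $R_{j-1}$, and
$$|P\setminus f(P)|\le|P|-\frac{|P|-u}{4}\le\frac34n_{j-1}+\frac18n_{j-1}=n_j.$$
Thus $P\subseteq P_j$, and the invariant holds for $j$. It therefore holds at the first $j$ with $n_j<2u$ or $j=J$. At that index $|H\setminus Q|\le|R_j|\le\lfloor n_j\rfloor\le2u$. ∎

**Lemma 2.** *There is an express rule of stretch $O(L)$. For switch-free benchmarks, there is one whose rounds are switch-free.*

*Proof.* Let $f(P)$ be a largest subset of $P$ that some benchmark delivers by time $\Delta$, with a fixed choice of subset and benchmark for each $P$. Following that benchmark for $\Delta$ steps and returning to the depots gives a round for $f(P)$ of duration $2\Delta$. Run Select and concatenate the $J$ rounds. Lemma 1 applies with $S=\{i:T_i(\pi^*)\le\Delta\}$. ∎

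### 4.2 A Timetable That Bounds the Fuel Cost

We first divide the riders into *districts*. The edges used by a minimum-distance allocation connect each origin to its destination and to some depot. The Steiner forest problem asks for a shortest subgraph connecting given pairs of vertices, and it has a polynomial-time 2-approximation [Goemans and Williamson, 1995]. Apply it once to the origin–destination pairs. Apply it again to connect the origins to the depots, contracted to one vertex.

The union has at most $4F^*$ edges. The riders in one of its components form a district $A$. Choose a vehicle whose depot is in that component. Doubling the edges gives it a closed walk $\tau_A$ through all endpoints of $A$. The lengths $t_A$ of these walks satisfy
$$\sum_At_A\le8F^*.\tag{2}$$

Next we divide districts into local tasks that any nearby vehicles can share. The *scale* of rider $i$ is the least power of two $\delta\ge d_i$. A *project* of *span* $\lambda$ consists of:

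- a set $C$ of riders with the same district and the same scale $\delta$;
- a *hub*, which is one of their origins;
- two lists of *loops*. A loop is a closed walk from the hub, of length at most $\lambda\delta$, that serves a specified group of at most $w$ riders of $C$.

Running the first list and then the second, each in any order and with any vehicles, must deliver $C$. The *work* $W_C$ is the total length of the loops. A project is *direct* if each of its riders uses only one loop.

**Lemma 3.** *In polynomial time, the riders can be partitioned into each of the following:*

*(a) projects of span $O(L)$ and total work $O(LF^*)$;*

*(b) direct projects of span $O(N^{1/3})$ and total work $O(N^{1/3}F^*)$;*

*(c) direct projects of span 2 and total work at most $2wF^*$.*

In (a), the first list brings riders to the hub and the second takes them to their destinations. The next lemma assigns projects to phases.

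**Lemma 4.** *Let the riders be partitioned into projects of span at most an integer $\rho$ and total work $W$. Put $M_s=\rho2^s$. In polynomial time, and without using the reports, we can assign a phase $b(i)\ge0$ to each rider and construct rounds for the sets $\{i:b(i)=s\}$ as follows. Let*
$$U_s=\{i:d_i\le2^s,\ b(i)>s\},$$
*and let $\mathcal K_s$ be the set of vehicles whose depot is within $2M_s$ of the origin of a rider in $U_s$. Then:*

*(i) round $s$ has duration at most $12M_s$, and the last phase has $M_s=O(\rho+W+F^*)$;*

*(ii) the total distance of the rounds plus $\sum_sM_s|\mathcal K_s|$, denoted $\bar F$, is $O(W+LF^*)$.*

*If the projects are direct, the rounds are switch-free.*

The idea is a rent-or-buy argument. Every vehicle near a waiting rider is reserved for some project, and a project is run once it has enough vehicles. The total time reserved for a project is then at most a constant times its work. We can therefore afford to let each reserved vehicle drive for a whole phase.

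### 4.3 The Mechanism

Take an express rule and a partition into projects, and let the integer $\rho$ bound both stretch and span. We call the following *rank-based allocation for ridesharing* (RARS).

**Algorithm 2: RARS**

1. Compute the timetable of Lemma 4.
2. For $s=0,1,\dots,\max_ib(i)$:
   - (a) Run timetable round $s$ in a slot of exactly $12M_s$ steps.
   - (b) Apply the express rule to $\Delta=2^s$ and $U=U_s$. Run its round in a slot of exactly $M_s$ steps, leaving at their depots the vehicles that carry nobody in it.

Each round is planned without regard to earlier express deliveries. A rider who has already arrived leaves her seat empty.

Let $T_i(z)$ be the arrival time of rider $i$ when she reports $z$ and the other reports are fixed. She pays
$$x_i=\frac{\beta\bar F}{N}+\int_0^{\gamma_i}\big(T_i(z)-T_i(\gamma_i)\big)\,dz.\tag{3}$$
Adding a share of a fuel bound to the payment of Myerson [1981] follows Iwase et al. They assume that such a bound is given, while here Lemma 4 supplies it. Let $\bar T$ be the total length of all slots. Like $\bar F$, it does not depend on the reports.

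**Theorem 1.** *RARS with payments (3) is deterministic, rank-based, DSIC and BB. It is IR if $\alpha\ge\beta\bar F/N+\gamma_{\max}\bar T$. For every benchmark $\pi^*$, its allocation $\pi$ satisfies*
$$F(\pi)\le\bar F=O(W+LF^*),\qquad\sum_i\gamma_iT_i(\pi)\le221\rho\sum_i\gamma_iT_i(\pi^*).$$

*Proof.* A round delivers every rider that it moves. So every undelivered rider starts each round at her origin, and the allocation is feasible.

*Fuel.* A vehicle that carries rider $i\in U_s$ in an express round meets her within $M_s$ steps. Its depot is therefore within $2M_s$ of $O_i$, and it belongs to $\mathcal K_s$. The round has distance at most $M_s|\mathcal K_s|$, which gives $F(\pi)\le\bar F$.

*Time.* Fix a prefix $H$ of all riders, and write $T_i^*=T_i(\pi^*)$. Let $m_s$ be the number of riders of $H$ undelivered after phase $s$. Such a rider either has $d_i>2^s$, and so $T_i^*>2^s$, or lies in $U_s$ and was not selected. Coverage for $H\cap U_s$ gives $m_s\le4|\{i\in H:T_i^*>2^s\}|$. Phase $s$ lasts $13\rho2^s$ steps, so
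$$\sum_{i\in H}T_i(\pi)\le13\rho\Big(|H|+\sum_{s\ge0}2^{s+1}m_s\Big)\le13\rho\sum_{i\in H}(1+16T_i^*)\le221\rho\sum_{i\in H}T_i^*.$$
The vector of values is a nonnegative combination of the indicator vectors of prefixes. Taking that combination of these inequalities proves the bound.

*Incentives.* Suppose rider $i$ raises her report, and consider the round that delivered her before the change. If it is a timetable round, it is unchanged. If it is an express round, it is unchanged by stability, because $U_s$ does not depend on the reports. Its slot is fixed in both cases. So she arrives at the same time, or in an earlier round. Thus $T_i(z)$ is nonincreasing.

Reporting $z'$ instead of the true value $\gamma_i$ changes her cost plus payment by $\int_{\gamma_i}^{z'}(T_i(z)-T_i(z'))\,dz\ge0$. This proves DSIC. The integral in (3) is nonnegative, so $\sum_ix_i\ge\beta\bar F$, which proves BB. Finally,
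$$\gamma_iT_i+x_i=\frac{\beta\bar F}{N}+\int_0^{\gamma_i}T_i(z)\,dz\le\frac{\beta\bar F}{N}+\gamma_{\max}\bar T,$$
while a taxi costs at least $\alpha$. This proves the claim about IR. ∎

If $\alpha\ge\beta\bar F+N\gamma_{\max}\bar T$, one taxi ride costs at least as much as the whole RARS allocation. The ratios below then also hold against an optimum that may use taxis.

We can now answer our question.

**Theorem 2.** *In the model of Section 2, with unrestricted capacity and running time:*

*(a) the best ratio of a rank-based rule is $\Theta(\log N)$;*

*(b) the best ratio of a switch-free rank-based rule against the switch-free optimum is $\Omega((N/\log N)^{1/3})$ and $O(N^{1/3})$.*

*The upper bounds are attained by deterministic DSIC and BB mechanisms. The lower bounds hold for all randomized rank-based rules.*

*Proof.* For (a), apply Theorem 1 with Lemmas 2 and 3(a). For (b), use the switch-free rule of Lemma 2 with Lemma 3(b). Each rider moves in only one round, so the resulting allocation is switch-free. The lower bounds are Propositions 2 and 3. ∎

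## 5 Scalability

Each integral in (3) requires at most $N$ allocations, one for each position of the rider in the ranking. The only step that is not polynomial is thus the evaluation of $f$ in Lemma 2. Lemma 1 allows an approximate $f$, and it requires no monotonicity of $f$. We use this freedom to select origins and destinations separately.

**Lemma 5.** *With all allocations as benchmarks, there are polynomial-time express rules (a) of stretch $O(wL)$ with switch-free rounds, and (b) of stretch $O(L^3)$.*

**Theorem 3.** *In the model of Section 2, there is a deterministic, polynomial-time, DSIC and BB rank-based mechanism with ratio $O(\log^3N)$. There is also a switch-free one with ratio $O(w\log N)$ against the unrestricted optimum. For fixed $w$, the latter ratio is optimal among rank-based rules up to a constant factor.*

*Proof.* Apply Theorem 1 with Lemmas 5(b) and 3(a), or with Lemmas 5(a) and 3(c). Optimality follows from Proposition 2. ∎

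## 6 Conclusions

For an autonomous fleet that serves every rider on two-way roads, the ranking of the values of time determines a schedule within a factor $\Theta(\log N)$ of optimal. Truthfulness and budget balance cost only a further constant factor. With large vehicles this relies on switching, without which the loss is about $N^{1/3}$.

Our guarantees are asymptotic. We have not optimized the constants or evaluated the mechanisms empirically. It remains open whether $O(\log N)$ is attainable in polynomial time for unrestricted capacity, and what the exact logarithmic factor in Theorem 2(b) is.

## Ethical Impact

Priority by value of time can favour riders who are able to pay more. In RARS, the timetable guarantees each rider a latest arrival time that no report can worsen. The base payments may exceed the fuel cost actually incurred, so an operator could retain a surplus.

## Appendix: Proofs of the Routing Lemmas

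We first record an application of ball growing [Awerbuch, 1985].

**Lemma 6.** *Take some riders of scale $\delta$ and a collection of walks of length at most $\delta$, called arcs. Assign each endpoint to an arc containing it. A set of riders* uses *the arcs to which its endpoints are assigned. In polynomial time, the riders can be partitioned into clusters $C$, with pairwise disjoint sets of arcs $X_C$ called cores, such that:*

1. *$X_C$ consists of at least half of the arcs used by $C$;*
2. *any two points on arcs used by $C$ are within distance $5L\delta$;*
3. *a closed walk of length $t_C\le8\delta|X_C|$ visits all endpoints of $C$.*

*Proof.* Form a multigraph whose vertices are the arcs and whose edges are the riders, with self-loops allowed. Pick a vertex incident to an edge, and let $B_j$ be the ball of radius $j$ around it. Take the least $j\ge0$ with $|B_{j+1}|\le2|B_j|$. Then $2^j\le|B_j|\le N+1$, so $j+1\le L$.

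The edges meeting $B_j$ form a cluster with core $B_j$. It uses exactly the arcs of $B_{j+1}$. Delete these edges and repeat. Core vertices become isolated, so the cores are disjoint.

Two arcs of a cluster are joined by a path with at most $2L$ riders and $2L+1$ arcs. This gives distance at most $(4L+1)\delta\le5L\delta$. Finally, take the cluster's arcs together with shortest paths for the riders of a spanning tree. They form a connected subgraph with at most $4\delta|X_C|$ edges, and doubling it gives the closed walk. ∎

### Proof of Lemma 3

A single rider forms a direct project with one loop of length $2d_i$. With (1), this proves (c).

For (a) and (b), fix a district $A$ and write $t=t_A$. Every scale in $A$ satisfies $\delta<2d_i\le t$. To cluster scale $\delta$, cut $\tau_A$ into $\lceil t/\delta\rceil\le2t/\delta$ arcs and apply Lemma 6. The clusters of this scale satisfy
$$\sum_Ct_C\le16t.\tag{4}$$
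We obtain loops by splitting their closed walks, following Haimovich and Rinnooy Kan [1985].

**(a)** Riders of scale at most $t/N$ form single-rider projects, with total work at most $2t$. At most $L$ scales remain, and we cluster each of them. Each cluster $C$ becomes a project, with any of its origins as hub.

Cut the closed walk of $C$ into $\lceil t_C/(L\delta)\rceil$ pieces of length at most $L\delta$, and assign each endpoint to a piece containing it. Divide the riders whose origins are assigned to a piece into groups of $w$ and at most one smaller group. A group's loop goes from the hub to its first origin, follows the piece to its last origin, and returns to the hub. Its length is at most $\min\{11L\delta,2t_C\}$. These loops form the first list. The second list is built in the same way from the destinations.

In each list, the full groups contribute at most $11L\delta|C|/w$. The smaller groups contribute at most $2t_C$ if there is one piece, and at most $22t_C$ otherwise. By (4) and $\delta<2d_i$, the work in the district is
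$$O\Big(Lt+L\sum_{i\in A}d_i/w\Big).$$
Summing over districts with (1) and (2) proves (a).

**(b)** Let $\mu=\max\{L,\lceil N^{1/3}\rceil\}=O(N^{1/3})$. Riders of scale at most $t/\mu^2$ form single-rider projects, with total work at most $2Nt/\mu^2\le2\mu t$. Cluster each of the remaining $O(\log\mu)$ scales.

Cut the closed walk of a cluster into $\lceil t_C/(\mu\delta)\rceil$ pieces of length at most $\mu\delta$, and assign endpoints to pieces. For each ordered pair of pieces, possibly equal, divide the riders travelling from the first to the second into groups of $w$ and at most one smaller group.

Each group is a direct project with one loop. The loop starts at the group's first origin, collects along the first piece, delivers along the second, and returns. Its length is at most $\min\{12\mu\delta,3t_C\}$.

The full groups contribute at most $12\mu\delta|C|/w$. The smaller groups contribute at most $3t_C$ if there is one piece, and at most $48t_C^2/(\mu\delta)$ otherwise. By (4), the smaller groups of scale $\delta$ contribute $O(t+t^2/(\mu\delta))$. Over the scales $t/\mu^2<\delta\le t$, this sums to $O(\mu t)$. The district thus has work $O(\mu t+\mu\sum_{i\in A}d_i/w)$, and (1) and (2) finish the proof. ∎

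### Proof of Lemma 4

Let $W_A$ be the work in district $A$, and let $s_A$ be the least $s\ge0$ with $M_s\ge t_A+W_A$. We maintain pairwise disjoint sets of vehicles called *crews*. Each project starts with an empty crew and keeps its crew across phases until it is run. Phase $s$ is constructed as follows.

1. For each district with $s_A=s$, its chosen vehicle follows $\tau_A$ and runs all remaining projects of $A$. Their crews are released.
2. Call a remaining project *open* if its scale is at most $2^s$, and *small* if $W_C\le M_s$. *Mark* each open project whose crew has at least $W_C/M_s$ vehicles.
3. The unmarked small open projects now have empty crews. Cut each $\tau_A$ with $s<s_A$ into $\lceil t_A/M_s\rceil$ sections of length at most $M_s$. Assign each such project to a section of its district containing its hub. On each section, pack these projects greedily into *bundles* of work at most $2M_s$, so that at most one bundle has work below $M_s$. Call that bundle *light*.
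4. While some vehicle in no crew has its depot within $2M_s$ of an origin of an unmarked open project $C$, recruit it as follows. If $C$ is small, the vehicle becomes the crew of its bundle, and all projects in the bundle are marked. Otherwise the vehicle joins the crew of $C$, which is marked once its crew has at least $W_C/M_s$ vehicles.
5. The marked projects are run by their crews or their bundles' crews. These crews are then released.

Let $b(i)$ be the phase in which the project of rider $i$ is run. Since $b(i)\le s_A$ in district $A$, the last phase has $M_s=O(\rho+W+F^*)$. Each loop is driven by one vehicle, so direct projects give switch-free rounds.

*Duration.* Step 1 takes at most $M_s$ steps and is executed before step 5. In step 5, every loop has length at most $M_s$. Each crew member's depot is therefore within $3M_s$ of the hub of the project for which it was recruited.

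A bundle's vehicle reaches the start of its section in at most $4M_s$ steps. It follows the section and runs the projects in at most $3M_s$ steps, and returns in at most $4M_s$.

A project's crew of $n\ge W_C/M_s$ vehicles gathers at the hub in at most $3M_s$ steps. Giving each loop to the least loaded vehicle completes a list in at most $W_C/n+M_s\le2M_s$ steps. The crew runs both lists and is back within $10M_s$ steps in total.

The round thus takes at most $12M_s$ steps, proving (i).

*Fuel.* Let $a_s$ be the number of vehicles in crews after step 4. At that point $U_s$ consists exactly of the riders in unmarked open projects. Since step 4 has stopped, every vehicle of $\mathcal K_s$ is in a crew, so $|\mathcal K_s|\le a_s$. Step 5 uses distance at most $11M_sa_s$. Over all phases, step 1 uses distance at most $W+8F^*$. It remains to show that
$$\sum_sM_sa_s=O(W+LF^*).$$
We bound the contributions of three kinds of crew.

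*Crews of projects.* Let $n_C(s)$ be the crew size of $C$ after step 4 of phase $s$. We claim that $n_C(s)M_s\le2W_C$. If $C$ recruits in phase $s$, then $(n_C(s)-1)M_s<W_C$ and $M_s<W_C$, which gives the claim. If it has a nonempty crew but does not recruit, it was unmarked in phase $s-1$. Then $n_C(s)M_{s-1}<W_C$, which again gives the claim. The crew size is nondecreasing until release, and $M_s$ doubles in each phase. Hence $\sum_sn_C(s)M_s\le4W_C$, and these crews contribute at most $4W$.

*Crews of bundles that are not light.* Each contributes $M_s$, which is at most the work of its bundle. The bundle is run in the same phase, so these crews contribute at most $W$.

*Crews of light bundles.* In phase $s<s_A$, district $A$ has at most $\min\{N,\lceil t_A/M_s\rceil\}$ light bundles. The phases with $M_s\le t_A/N$ contribute at most $2t_A$ in total. There are at most $L$ phases with $t_A/N<M_s<t_A$, and each contributes at most $2t_A$. Every other phase contributes at most $M_s$, and $\sum_{s<s_A}M_s\le2(t_A+W_A)$. By (2), the sum over districts is $O(W+LF^*)$.

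This proves (ii). ∎

### Proof of Lemma 5

Consider a closed walk from a depot, with some rider endpoints on it assigned to it. Its *load* is its length plus $d_i/w$ for each assigned endpoint of a rider $i$. Call a set of riders *origin-coverable* if their origins can be assigned to such walks, one per vehicle, each of load at most $11\Delta$. Define *destination-coverable* in the same way.

*A relaxation.* We show that $S=\{i\in U:T_i(\pi^*)\le\Delta\}$ has both properties, for any allocation $\pi^*$. Let $\omega_k$ be the route of vehicle $k$ in the first $\Delta$ steps of $\pi^*$, followed by its reverse. Assign each rider of $S$ to the vehicle that first moves her.

Since $d_i\le\Delta$, each vehicle's riders can be split into chunks with $\sum d_i\in[w\Delta,2w\Delta]$ and a remainder with $\sum d_i<w\Delta$. The riders of any $h$ chunks together ride at least $hw\Delta$ edges by time $\Delta$. One vehicle provides at most $w\Delta$ of these. By Hall's theorem, each chunk can be matched to a distinct vehicle that carries one of its riders by time $\Delta$. That vehicle's depot is within $2\Delta$ of both endpoints of this rider.

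Each vehicle $k$ now follows $\omega_k$ to cover its own remainder. If it is matched to a chunk of vehicle $k'$, it also drives to $\omega_{k'}$, goes around it, and returns. The length is at most $8\Delta$ and the load at most $11\Delta$. For destinations, assign each rider to the vehicle that delivers her and argue in the same way.

*Selection.* We use the following result of Bansal et al. [2004]. Given a metric with vertex prizes, start and end vertices (possibly equal) and a length bound, one can find in polynomial time a walk within the bound that collects at least one third of the maximum prize.

For each $i\in P$, attach to $O_i$ a leaf with prize 1 at distance $d_i/(2w)$. Loads then become lengths. Apply the algorithm to the vehicles in a fixed order, with bound $11\Delta$, removing prizes once collected. Let $f(P)$ be the set of riders collected.

The analysis is the standard one for greedy coverage [Chekuri and Kumar, 2004]. Fix a cover of $P\cap S$. Each vehicle collects at least a third as many riders as that cover assigns to it outside $f(P)$. Summing gives $3|f(P)|\ge|P\cap S|-|f(P)|$, so $|f(P)|\ge|P\cap S|/4$.

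Run Select with this $f$, and separately with its counterpart for destinations. Let $Q$ be the intersection of the two outputs. By Lemma 1, $|H\setminus Q|\le4|H\setminus S|$, which is coverage.

Concatenate each vehicle's $2J$ walks. The result has load at most $Y=22J\Delta$, and every endpoint of $Q$ is assigned to one of these concatenated walks. If a rider of $Q$ moves up, Lemma 1 shows that $Q$, the walks and the assignments are unchanged. We build the round from these data alone, so the rule is stable.

**(a)** Each vehicle follows its walk. At each assigned origin of a rider in $Q$, it delivers that rider alone and returns. This is switch-free and takes at most $2wY=O(wL\Delta)$ steps.

**(b)** Serve the riders of $Q$ of scale at most $\Delta/N$ as in (a), in at most $Y+2\Delta$ steps. At most $L$ scales $\delta\le\Delta$ remain, and we serve them one after another.

Each walk has at most $2wY/\delta$ assigned endpoints of scale $\delta$. Cut it into $O(Y/\delta)$ arcs, each of length at most $\delta$ (possibly zero) and with at most $w$ of these endpoints. Apply Lemma 6 to the riders of $Q$ of scale $\delta$ and the arcs of all walks. Choose an origin in each cluster as its hub.

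For each arc used by a cluster, one loop of length at most $11L\delta$ brings the cluster's riders starting on that arc to the hub. Another takes those ending on that arc from the hub to their destinations. Allot the cluster's arcs to its core arcs, at most two to each.

Every vehicle follows its walk twice. On the first pass, at each core arc of its walk, it drives to the corresponding hub, runs the allotted collecting loops, and returns. Once all vehicles have finished, the second pass runs the delivering loops in the same way.

The cores are disjoint, so each pass takes $Y+O(Y/\delta)\cdot O(L\delta)=O(LY)$ steps. All scales together take $O(L^2Y)=O(L^3\Delta)$ steps. ∎
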